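# Worst-Case Limits of Reciprocity-Based Transceiver Optimization in MIMO Two-way Multihop Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study max-min signal-to-interference-plus-noise ratio (SINR) beamforming in MIMO two-way multihop chains with one stream per link and per-node power limits. The distributed algorithm of Ramamonjison et al. alternates between the network and its reverse, and uses one set of weights in both time slots. We first construct an open set of channels, with eight nodes and three antennas, on which every fixed point of this algorithm has SINR below 4, although one set of weights attains any prescribed SINR in both slots. We then bound every scheme that shares its weights between the slots. With 2K ≥ 6 nodes and at least two antennas, sharing costs a worst-case factor of exactly 1+√(K−1). With at least three antennas and channels bounded by a path loss law of exponent α ≥ 2, the worst-case cost in long chains is (1/2α) log₂SNR + O(1) bit/s/Hz. Finally, with at least three antennas and prescribed receive weights, the worst-case loss of the algorithm on the one-slot problem is Θ(K^{3/4}), and that of optimal sharing is Θ(K^{1/4}).**

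## I. Introduction

In a two-way multihop chain, the odd nodes transmit to their neighbors in one slot and the even nodes in the next [2]. Since the second slot is the reciprocal network of the first, it is natural to reuse each receive weight as a transmit weight.

Ramamonjison, Tran, Sakaguchi and Araki [1] built a distributed max-min SINR algorithm on this idea. Like the *max-SINR* algorithm [3], it computes minimum mean square error (MMSE) filters in the two networks in turn. It also balances the SINRs of each network under that network's own per-node power limits. The authors present it as a heuristic, and their simulations place it close to a centralized upper bound.

Under a sum power constraint, reuse is justified by SINR duality [4], [5]. Under individual constraints, the dual network has artificial noise levels [6], [7] and differs from the physical reverse network. Joint downlink and uplink max-min design has been treated algorithmically in [8], and the one-slot MIMO problem is NP-hard [9]. Approximate reciprocity is known for certain capacity regions [10] and for link reversal in geometric single-antenna networks [11]. For the cost of sharing weights with $K$ transmitters per slot, we know of no earlier bound better than the factor $K$ that follows from duality.

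This work separates the loss caused by the algorithm from the loss caused by sharing. The first is unbounded with eight nodes and three antennas (Theorem 1). Poor local optima are to be expected in a non-convex problem, but in our example *all* fixed points are poor, so no initialization leads to a good limit.

The second loss is bounded. We find its exact worst-case value for $K\ge3$ and at least two antennas (Theorem 2). With at least three antennas, we also find its order under path loss (Theorem 3), and the orders of both losses when the receive weights are prescribed (Theorem 4). These are worst-case results, and they do not contradict the averages reported in [1].

Section II gives the model, and Section III treats fixed weights. Section IV analyzes the algorithm, Section V the cost of sharing, and Section VI the case of prescribed receive weights.

## II. Network model and Problem formulation

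The chain has $N=2K$ nodes with $M$ antennas each. Link $l\in\{1,\dots,N-1\}$ joins nodes $l$ and $l+1$. Its odd end is $a(l)$ and its even end is $b(l)$. The channel from an odd node $a$ to an even node $b$ is $\mathbf H_{b,a}\in\mathbb C^{M\times M}$, and the opposite channel is $\mathbf H_{b,a}^\dagger$. We write $\mathbf H^{lk}=\mathbf H_{b(l),a(k)}$ and assume $\mathbf H^{ll}\ne\mathbf 0$. Noise powers, node power limits and link priorities all equal 1.

A set of weights $W$ consists of unit vectors $\mathbf t_l$ at $a(l)$ and $\mathbf r_l$ at $b(l)$. Let $G_{lk}=|\mathbf r_l^\dagger\mathbf H^{lk}\mathbf t_k|^2$. The primal slot with powers $\mathbf p$ and the reverse slot with powers $\mathbf q$ have

$$\mathrm{SINR}_l=\frac{p_lG_{ll}}{1+\sum_{k\ne l}p_kG_{lk}},\qquad \widehat{\mathrm{SINR}}_k=\frac{q_kG_{kk}}{1+\sum_{l\ne k}q_lG_{lk}}.$$

The power of a node is the sum over its links, of which there are at most two. Let $\gamma(W)$ and $\hat\gamma(W)$ be the max-min SINRs of the two slots under the node limits, and let $\gamma^\star$ and $\hat\gamma^\star$ be their maxima over $W$. Thus $\gamma^\star$ is the value of problem $(\mathcal P_1)$ of [1]. Define

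$$\gamma_{\rm sep}=\min\{\gamma^\star,\hat\gamma^\star\},\qquad \gamma_{\rm sh}=\max_W\min\{\gamma(W),\hat\gamma(W)\},\qquad \Pi=\gamma_{\rm sep}/\gamma_{\rm sh}.$$

With equal rates in the two directions, the best end-to-end rate is $\log_2(1+\gamma_{\rm sep})$ for separate weights and $\log_2(1+\gamma_{\rm sh})$ for shared weights. We call $\Pi$ the *price of sharing*.

Algorithm 2 of [1] replaces each $\mathbf r_l$ by its MMSE filter and updates

$$p_l\leftarrow\frac{p_l}{\mathrm{SINR}_l}\cdot\min_k\frac{\mathrm{SINR}_k}{\text{power of node }a(k)}.$$

It then does the same for $\mathbf t_l$ and $\mathbf q$ in the reverse slot. We use the metric of [1, eq. (7)]; its restatement inside the algorithm has an extra factor $p_l$, which we take to be a misprint. A *fixed point* is a stationary state with positive SINRs, that is, a triple $(W,\mathbf p,\mathbf q)$ such that:

1) All primal SINRs equal some $\gamma>0$, and all reverse SINRs equal some $\hat\gamma>0$.
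2) In each slot, the largest node power is 1.
3) Each $\mathbf r_l$ maximizes $\mathrm{SINR}_l$, and each $\mathbf t_l$ maximizes $\widehat{\mathrm{SINR}}_l$.

By continuity, if the iterates converge to a state with positive SINRs, that state is a fixed point.

In the examples, $\mathbf e_i$ is the $i$-th coordinate vector, $\mathbf E_{ij}=\mathbf e_i\mathbf e_j^\dagger$, and unlisted channels are zero.

## III. Power allocation with fixed weights

Fix $W$ with all $G_{ll}>0$, and fix a target $\Gamma>0$. Let $\mathbf D=\mathrm{diag}(\Gamma/G_{ll})$, let $\mathbf C$ be the off-diagonal part of $(G_{lk})$, and put $\mathbf B_j=\mathbf D(\mathbf C\mathbf D)^j$.

The primal slot meets the target $\theta\Gamma$ if and only if $\mathbf p\ge\theta\mathbf D(\mathbf 1+\mathbf C\mathbf p)$. Iterating this inequality and its reverse counterpart shows that the least powers meeting this target are

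$$\mathbf p(\theta)=\sum_{j\ge0}\theta^{j+1}\mathbf B_j\mathbf 1,\qquad \mathbf q(\theta)=\sum_{j\ge0}\theta^{j+1}\mathbf B_j^{\mathsf T}\mathbf 1.\tag{1}$$

The two vectors have the same total, which is the duality of [4], [5]. When finite, they are the only powers meeting the target with equality, and they increase strictly with $\theta$. Hence a fixed point has $\gamma=\gamma(W)$ and $\hat\gamma=\hat\gamma(W)$.

**Lemma 1.** *Suppose that $G_{ll}\ge\Gamma$ for all $l$, and that a slot meets $\Gamma$ with node powers at most $\Sigma\ge1$. Then it meets $\Gamma/(1+\sqrt{\Sigma-1})$ with node powers at most 1.*

*Proof:* At $\theta=1$, the term $j=0$ of (1) contributes some $x\le2$ to a given node, and the other terms contribute at most $\Sigma-x$. For $\theta\le1$, the node therefore needs at most

$$\theta x+\theta^2(\Sigma-x)\le2\theta+(\Sigma-2)\theta^2.$$

The right side equals 1 at $\theta=1/(1+\sqrt{\Sigma-1})$. ■

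If one slot meets $\Gamma$ within the node limits, then $G_{ll}\ge\Gamma$, and the other slot meets $\Gamma$ with total power at most $K$. Lemma 1 thus gives

$$\gamma(W)/\kappa\le\hat\gamma(W)\le\kappa\,\gamma(W),\qquad \kappa=1+\sqrt{K-1}.\tag{2}$$

## IV. Fixed points of the distributed optimization

**Theorem 1.** *Let $N=8$ and $M=3$. For every $\Gamma>0$ there is a nonempty open set of channels on which $\gamma_{\rm sh}>\Gamma$, while every fixed point has $\gamma<4$.*

On these channels, a convergent run has an end-to-end rate below $\log_25$, whatever its initialization. An open set has positive, though possibly tiny, probability under independent Rayleigh fading. We make no claim about runs that do not converge.

### A. The network

Fix $n\ge2$ with $n^2/8>\Gamma$. For parameters $d\ge n^7$ and $c>0$, the direct channels are

$$\mathbf H_{2,1}=\mathbf H_{8,7}=d\mathbf E_{11},\qquad \mathbf H_{2,3}=d\mathbf E_{22},\qquad \mathbf H_{4,3}=\mathbf H_{6,7}=d\mathbf E_{33},$$
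$$\mathbf H_{4,5}=n^4\mathbf E_{11},\qquad \mathbf H_{6,5}=n^4\mathbf E_{12}.$$

The cross channels are

$$\mathbf H_{4,1}=c(\mathbf E_{11}-\mathbf E_{22}),\qquad \mathbf H_{6,1}=c(\mathbf E_{12}-\mathbf E_{23}),$$
$$\mathbf H_{8,1}=c(\mathbf E_{11}-\mathbf E_{23}),\qquad \mathbf H_{8,5}=c(n^6\mathbf E_{11}+n^6\mathbf E_{12}-\mathbf E_{23}).$$

Consider the weights

$$\mathbf r_1=\mathbf t_7=\mathbf e_1,\qquad \mathbf t_2=\mathbf r_2=\mathbf e_2,\qquad \mathbf t_3=\mathbf r_3=\mathbf t_6=\mathbf r_6=\mathbf e_3,\tag{3}$$
$$\mathbf t_1\propto(n^6,n^3,1),\qquad \mathbf t_4\propto(1,0,1),\qquad \mathbf t_5\propto(0,1,1),$$
$$\mathbf r_4=\mathbf r_5\propto(1,n^3,0),\qquad \mathbf r_7\propto(1,n^6,0).$$

Substitution gives $G_{lk}=0$ for $l\ne k$. It also gives $G_{44}=G_{55}=n^8/(2+2n^6)\ge n^2/4$, and the other direct gains are at least $d^2/(1+n^{12})\ge n^2/4$. Power $1/2$ on every link yields $\gamma_{\rm sh}\ge n^2/8$.

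### B. Analysis of the fixed points

*Proof of Theorem 1:* We first show that some pair $(d,c)$ admits no fixed point with $\gamma\ge4$. Suppose that every pair admits one. By (2) and the gain of link 4, these fixed points satisfy $1\le\gamma,\hat\gamma\le n^8$.

*Step 1: Stationarity.* Put $\mathbf v_k=\sqrt{p_k}\,\mathbf t_k$, $\mathbf u_l=\sqrt{q_l}\,\mathbf r_l$ and $z_{lk}=\mathbf u_l^\dagger\mathbf H^{lk}\mathbf v_k$. By condition 3), each weight maximizes a generalized Rayleigh quotient, so

$$\mathbf u_l+\sum_{k\ne l}\bar z_{lk}\mathbf H^{lk}\mathbf v_k=\frac{\bar z_{ll}}{\gamma}\mathbf H^{ll}\mathbf v_l,\qquad 
\mathbf v_k+\sum_{l\ne k}z_{lk}(\mathbf H^{lk})^\dagger\mathbf u_l=\frac{z_{kk}}{\hat\gamma}(\mathbf H^{kk})^\dagger\mathbf u_k.\tag{4}$$

At nodes 2, 3 and 7, every arriving signal lies on a coordinate axis. At nodes 4, 6 and 8, it lies in $\mathrm{span}(\mathbf e_1,\mathbf e_2)$ or in $\mathrm{span}(\mathbf e_3)$. The covariance matrices at these nodes are block diagonal accordingly, so each MMSE filter lies in the block of its desired signal. Hence (3) holds up to phases, and $\mathbf u_4,\mathbf u_5,\mathbf u_7$ have zero third coordinate.

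Write $\boldsymbol\tau=\mathbf v_1$, $\boldsymbol\xi=\mathbf u_4$, $\boldsymbol\eta=\mathbf u_5$ and $\boldsymbol\rho=\mathbf u_7$. The only cross terms that can be nonzero are $z_{45}$, $z_{54}$ and

$$\begin{aligned}
z_{41}&=c(\bar\xi_1\tau_1-\bar\xi_2\tau_2), & z_{51}&=c(\bar\eta_1\tau_2-\bar\eta_2\tau_3),\\
z_{71}&=c(\bar\rho_1\tau_1-\bar\rho_2\tau_3), & z_{7k}&=c\big(n^6\bar\rho_1(v_{k,1}+v_{k,2})-\bar\rho_2v_{k,3}\big),\quad k=4,5.
\end{aligned}\tag{5}$$

Let $\mu_{lk}=cz_{lk}$. Reading (4) on antennas that carry no desired signal gives

$$\xi_2=\bar\mu_{41}\tau_2,\qquad \eta_2=\bar\mu_{51}\tau_3,\qquad v_{k,3}=\mu_{7k}\rho_2\quad(k=4,5),\tag{6}$$
$$\tau_2=\mu_{41}\xi_2-\mu_{51}\eta_1,\quad \tau_3=\mu_{51}\eta_2+\mu_{71}\rho_2,\quad \rho_2=\bar\mu_{71}\tau_3+\bar\mu_{74}v_{4,3}+\bar\mu_{75}v_{5,3}.\tag{7}$$

*Step 2: The limit $c\to\infty$.* Fix $d$ and pass to a subsequence along which all $\mathbf u_l,\mathbf v_l,\gamma,\hat\gamma$ converge. Since all SINRs are at least 1, every link power is at least $d^{-2}$, and

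$$|\tau_1|,|\rho_1|\ge d^{-1},\qquad |\xi_1|,|\eta_1|,|v_{4,1}|\ge n^{-4},\qquad |z_{lk}|\le|z_{ll}|\le d.\tag{8}$$

The five expressions multiplying $c$ in (5) therefore vanish in the limit. By (8), the first three of them show in turn that $\xi_2\tau_2$, $\eta_2\tau_3$ and $\rho_2$ have nonzero limits. Then (6) and the middle equation of (7) show that all five $\mu_{lk}$ converge. Consequently the five terms $z_{lk}=\mu_{lk}/c$ tend to zero, and in the limit every link other than 4 and 5 is free of interference in both slots.

We now work at this limit. Define, with sums over $k=4,5$,

$$V=\sum_k|v_{k,3}|^2,\qquad s=\sum_k\big(|v_{k,1}|^2+|v_{k,2}|^2\big),\qquad S=\sum_k|v_{k,1}+v_{k,2}|^2.$$

Multiply the equations in (7) by $\bar\tau_2$, $\bar\tau_3$ and $\bar\rho_2$, respectively. Using (6) and $\eta_1\bar\tau_2=\eta_2\bar\tau_3$, we obtain

$$|\tau_2|^2=|\xi_2|^2-|\eta_2|^2,\qquad |\tau_3|^2=|\eta_2|^2+\mu_{71}\rho_2\bar\tau_3,\qquad |\rho_2|^2=\overline{\mu_{71}\rho_2\bar\tau_3}+V.$$

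Eliminating $\mu_{71}$ leaves a conservation law between the two slots:

$$|\xi_2|^2=|\eta_2|^2+|\tau_2|^2,\qquad |\eta_2|^2+|\rho_2|^2=V+|\tau_3|^2.\tag{9}$$

The vanishing expressions in (5) also give $|\rho_2/\rho_1|=|\tau_1/\tau_3|=|\xi_2\eta_2|/|\xi_1\eta_1|$ and $n^{12}|\rho_1|^2S=|\rho_2|^2V$.

Since $\gamma\ge4$, links 4 and 5 have $|v_{5,1}|\le|v_{4,1}|/2$ and $|v_{4,2}|\le|v_{5,2}|/2$. With $s_0=|v_{4,1}|^2+|v_{5,2}|^2$, this implies $S\ge s_0/4$ and $s\le5s_0/4$. Hence $S\ge s/5$, and

$$n^{12}\,s\,|\xi_1\eta_1|^2\le5V|\xi_2\eta_2|^2.\tag{10}$$

*Step 3: The limit $d\to\infty$.* In this step, constants depend only on $n$. The numbers $V$, $|\xi_2|$ and $|\eta_2|$ are at most 1, so (8) and (10) bound each of them below by a positive constant.

As links 1 and 7 are free of interference, $d^2|\tau_1|^2=\gamma$ and $d^2|\rho_1|^2=\hat\gamma$. The vanishing expressions in (5) then give $\|\boldsymbol\tau\|,\|\boldsymbol\rho\|=O(1/d)$. Links 2, 3 and 6 have $p_l=\gamma/d^2$, and every interference-free link has $q_l/p_l=\hat\gamma/\gamma$. Thus links 1, 2, 3, 6 and 7 use power $O(d^{-2})$ in both slots.

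Let $d\to\infty$ along a convergent subsequence. In the limit, (9) and condition 2) become

$$|\xi_2|^2=|\eta_2|^2=V>0,\qquad s+V=1=\max\{|\xi_1|^2,|\eta_1|^2\}+V.$$

So the larger of $|\xi_1|^2$ and $|\eta_1|^2$ equals $s$. Call the smaller one $w$. By (10),

$$(sw)^{3/2}\le s^2w\le5V^3n^{-12}.$$

The primal SINR of the link that attains $w$ now satisfies

$$\gamma\le\frac{n^8sw}{w+V}\le5^{2/3}V<3.$$

This contradicts $\gamma\ge4$, so the required pair $(d,c)$ exists.

*Step 4: Openness.* Suppose that channels tending to this one had fixed points with $\gamma\ge4$, and hence $\hat\gamma\ge1$. Their link powers would be bounded away from zero. Conditions 1)–3) would then pass to a subsequential limit, giving a fixed point that we have just excluded. Finally, the weights and powers of Section IV-A keep all SINRs above $\Gamma$ on nearby channels. ■

*Remark.* The failure comes from the two-way structure. For large $n$ and $d$, the good weights have $V\approx1/2$, because node 5 divides its power between two weak links. In the reverse slot, nodes 4 and 6 each serve only one weak link, so balancing drives $|\xi_2|^2$ and $|\eta_2|^2$ close to 1. The law (9) forbids this mismatch of a factor of two, and removing it costs an unbounded factor in SINR.

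## V. Price of sharing the weights

### A. Arbitrary channels

**Theorem 2.** *Let $K\ge3$ and $M\ge2$. The supremum of $\Pi$ over all channels is exactly $\kappa=1+\sqrt{K-1}$. The rate ratio $\log(1+\gamma_{\rm sep})/\log(1+\gamma_{\rm sh})$ has the same supremum.*

*Proof:* Applying (2) to primal-optimal weights gives $\Pi\le\kappa$. By concavity, the rate ratio is at most $\Pi$.

For the lower bound, let $d\to\infty$ with $\varepsilon=d^{-5}$. The direct channels are $\sqrt\varepsilon$ times the following matrices:

- $\mathbf E_{11}+d^2\mathbf E_{21}$ for links 1 and 2;
- $\mathbf E_{11}+d^2\mathbf E_{12}$ for links $N-2$ and $N-1$;
- $d\mathbf E_{11}$ for the other odd links, and $d^2\mathbf E_{11}$ for the other even links.

The cross channels are

$$\mathbf H_{b,1}=d\mathbf E_{11}\ \ (6\le b\le N-2),\qquad \mathbf H_{N,a}=d\mathbf E_{11}\ \ (3\le a\le N-5),$$
$$\mathbf H_{N,1}=d^2\mathbf E_{11},\qquad \mathbf H_{2,N-1}=d^{10}\mathbf E_{22}.$$

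Reflecting the chain exchanges the two slots, so $\gamma_{\rm sep}=\gamma^\star$.

Take $\mathbf t_{N-2}=\mathbf t_{N-1}=\mathbf e_2$ and set all other weights to $\mathbf e_1$. Give power $d^{-2}$ to link 3 and to the even links $l\ge4$, and power $1-d^{-2}$ to the rest. The interference from neighboring nodes is then $O(1/d)$. The remaining terms are bounded as follows.

| Links | Signal, at least | Other interference, at most |
|---|---|---|
| $1,2,3$ | $\varepsilon(1-d^{-2})$ | $0$ |
| $4,\dots,N-2$ | $\varepsilon(d^2-1)$ | $d^2$ |
| $N-1$ | $\varepsilon(d^4-d^2)$ | $d^4+Kd^2$ |

Hence $\gamma_{\rm sep}\ge(1-o(1))\varepsilon$.

Now suppose that shared weights meet $\theta\varepsilon$ in both slots, with $\theta\ge1/\kappa$. Every link has $p_k\ge\theta/(1+d^4)$. For $l\in\{1,2\}$ and $k\in\{N-2,N-1\}$, the SINR of link $l$ requires

$$\theta\,p_k\,d^{20}|r_{l,2}t_{k,2}|^2\le1+d^4,$$

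so $|r_{l,2}t_{k,2}|=O(d^{-6})$. Therefore either both $r_{l,2}$ or both $t_{k,2}$ are $O(d^{-3})$. By reflection we may assume the former. Then

$$G_{11}\le(1+o(1))\varepsilon|t_{1,1}|^2,\qquad G_{22}\le(1+o(1))\varepsilon.$$

Each of the $K-2$ odd links $l\ge5$ has $q_lG_{ll}\ge\theta\varepsilon$ and $G_{l1}\ge(1-o(1))|t_{1,1}|^2G_{ll}/\varepsilon$. It thus adds at least $(1-o(1))\theta|t_{1,1}|^2$ to the reverse interference of link 1. The power limit of node 2 gives

$$1\ge q_1+q_2\ge(1-o(1))\big(2\theta+(K-2)\theta^2\big).$$

It follows that $\gamma_{\rm sh}\le(1/\kappa+o(1))\varepsilon$, so $\Pi\to\kappa$. Since $\varepsilon\to0$, the rate ratio has the same limit. ■

For the six-node, three-antenna chain simulated in [1], the worst-case price is therefore $1+\sqrt2$, or about 3.8 dB.

### B. Channels with path loss

We next consider equally spaced nodes with signal-to-noise ratio (SNR) $P$, whose channels obey

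$$\|\mathbf H_{b,a}\|_2^2\le P|a-b|^{-\alpha}.\tag{11}$$

The remaining examples are *layered*. Each even link has direct channel $\mathbf E_{33}$, and all other channels involve only antennas 1 and 2. We call the odd links *pairs*. Cross channels run only from the transmitter of a pair to the receiver of a later pair, so they never join neighbors. A *plain* pair has direct channel $\mathbf E_{11}$.

In the designs we exhibit, even links use $\mathbf e_3$ and plain pairs use $\mathbf e_1$ at both ends. Each pair has unit direct gain and at most one interferer, which has unit cross gain and is itself free of interference. The target $\theta$ then needs node power at most $2\theta+\theta^2$, so $\theta=2/5$ is met. Any example can be lengthened by adding isolated plain pairs.

**Theorem 3.** *Let $M\ge3$, $\alpha\ge2$, $P\ge1$ and $J=\min\{K,P^{1/\alpha}\}$. Over the channels satisfying (11),*

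$$\sqrt J/10\le\sup\Pi\le10\sqrt J.$$

*If $K\ge P^{1/\alpha}$, the worst-case rate loss from sharing is $\frac1{2\alpha}\log_2P+O(1)$.*

*Proof:* For the upper bound, note that $\kappa\le2\sqrt K$, so it suffices to prove $\Pi\le10P^{1/(2\alpha)}$. Let $W$ and feasible powers $\mathbf p$ meet $\Gamma=\gamma^\star$ in the primal slot. Since $|b(l)-a(k)|\ge|l-k|/2$, we have $C_{lk}\le Q|l-k|^{-\alpha}$ for $l\ne k$, where $Q=2^\alpha P$.

Put $F_{lk}=D_{ll}C_{lk}p_k/p_l$. The rows of $\mathbf F$ sum to at most 1. From $D_{ll}\le p_l\le1$ we get $\mathbf F\le\mathbf C$ and

$$(\mathbf B_j)_{lk}=p_l(\mathbf F^j)_{lk}D_{kk}/p_k\le(\mathbf F^j)_{lk}\le1.$$

Fix $k$ and let $\omega_j=\sum_l(\mathbf F^j)_{lk}$. Let $h_j\ge1$ be least such that $(\mathbf F^j)_{lk}\le(h_j/|l-k|)^\alpha$ for all $l\ne k$. Then

$$\omega_j\le1+2\int_0^\infty\min\{1,h_j^2/x^2\}\,dx\le5h_j.$$

Split $\sum_iF_{li}(\mathbf F^j)_{ik}$ according to whether $|i-k|\ge|l-k|/2$. Use the row sum bound on that part and the decay of $F_{li}$ on the rest. This gives

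$$h_{j+1}^\alpha\le2^\alpha(h_j^\alpha+5Qh_j).$$

Let $\Lambda=Q^{1/(2\alpha)}$, so that $h_1\le\Lambda^2$. For $j\ge1$ we have $2\alpha+j+1\le\alpha(j+2)$, and also $2\cdot6^{1/\alpha}<5$. Induction therefore gives $h_j\le5^{j-1}\Lambda^{j+1}$ for $j\ge1$. As $\omega_0=1$, we get $\omega_j\le5^j\Lambda^{j+1}$ for all $j\ge0$. At $\theta=1/(7\Lambda)$, (1) yields

$$q_k(\theta)\le\sum_{j\ge0}\theta^{j+1}\omega_j\le1/2.$$

These powers respect the node limits, so $\Pi\le7\Lambda<10P^{1/(2\alpha)}$.

For the lower bound we may assume $J\ge100$. Let $m=\lfloor(J-1)/2\rfloor\ge J/4$. Take a layered chain with $m$ plain pairs, then a middle pair with direct channel $\mathbf E_{11}+\mathbf E_{22}$, then $m$ more plain pairs. Each earlier pair reaches the middle pair through $\mathbf E_{21}$, and the middle pair reaches each later pair through $\mathbf E_{11}$. Multiply all direct channels by $\sqrt P$. Cross channels span a distance of at most $2m+1\le P^{1/\alpha}$, so (11) holds.

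Let the middle pair use $\mathbf e_1$ at both ends in the primal slot and $\mathbf e_2$ in the reverse slot. This shows $\gamma_{\rm sep}\ge2P/5$.

Suppose instead that shared weights meet $\theta P$, and that the middle pair uses $\mathbf t,\mathbf r$. Put $g=|\bar r_1t_1+\bar r_2t_2|$. Its primal power limit requires $g^2\ge m\theta^2|r_2|^2$, and its reverse limit requires $g^2\ge m\theta^2|t_1|^2$. Since $0<g\le|t_1|+|r_2|$, we obtain $\theta\le2/\sqrt m$. Thus $\gamma_{\rm sh}\le4P/\sqrt J$ and $\Pi\ge\sqrt J/10$.

In this example the rate loss is at least $\log_2\sqrt J-O(1)$. On every channel it is at most $\log_2\Pi$. ■

## VI. Optimization with prescribed receive weights

Suppose now that the vectors $\mathbf r_l$ are prescribed, with $\mathbf r_l^\dagger\mathbf H^{ll}\ne\mathbf 0$. All optima are then taken over the transmit weights $\mathbf T$, and condition 3) applies only to them.

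A fixed point exists in this case. Among the feasible $(\mathbf T,\mathbf q)$ that meet $\hat\gamma^\star$, take one of least total power, and then balance the primal slot.

**Theorem 4.** *With prescribed receive weights:*

1) *Every fixed point satisfies $\gamma^\star/\gamma\le\kappa+\sqrt{K\kappa}=(1+o(1))K^{3/4}$.*
2) *The price of sharing satisfies $\Pi\le1+K^{1/4}$.*

*For $M\ge3$, both bounds are attained up to absolute constant factors.*

*Proof:* 1) Consider a fixed point with reverse powers $\mathbf q$. We use the monotonicity argument of Yates [12] to show that any $(\mathbf T',\mathbf q')$ meeting $\hat\gamma$ in the reverse slot has $\mathbf q'\ge\mathbf q$. Otherwise, choose $l$ maximizing $q_l/q_l'>1$. Under the powers $\mathbf q$, the filter $\mathbf t_l'$ would give link $l$ an SINR above $\hat\gamma$, contrary to condition 3).

Let $\mathbf T^\star$ attain $\gamma^\star$, and put $\sigma=\hat\gamma/\gamma^\star$. Since $\mathbf q$ exhausts the power of some node, the comparison shows $\hat\gamma\ge\hat\gamma(\mathbf T^\star)$. By (2), $\sigma\ge1/\kappa$. If $\sigma\ge1$, then (2) already gives $\gamma\ge\gamma^\star/\kappa$.

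If $\sigma<1$, then by (1) the weights $\mathbf T^\star$ meet $\hat\gamma$ in either slot with total power at most $\sigma K$. Hence $1\le\mathbf 1^{\mathsf T}\mathbf q\le\sigma K$. By duality and Lemma 1, $\gamma\ge\hat\gamma/(1+\sqrt{\sigma K})$. Therefore

$$\gamma^\star/\gamma\le1/\sigma+\sqrt{K/\sigma}\le\kappa+\sqrt{K\kappa}.$$

2) Let $\Gamma=\gamma_{\rm sep}$. Rescale any transmit weight of nonzero direct gain to a vector $\mathbf f_k$ with $\mathbf r_k^\dagger\mathbf H^{kk}\mathbf f_k=\sqrt\Gamma$. Put

$$w_k=\|\mathbf f_k\|^2=\Gamma/G_{kk},\qquad A_{lk}=|\mathbf r_l^\dagger\mathbf H^{lk}\mathbf f_k|^2\ \ (l\ne k),\qquad A_{kk}=0.$$

The powers $p_k=w_kx_k$ meet $\Gamma$ if and only if $\mathbf x\ge\mathbf 1+\mathbf A\mathbf x$. Reverse powers meet $\Gamma$ if and only if $\mathbf q\ge\mathbf w+\mathbf A^{\mathsf T}\mathbf q$.

Let the superscripts $(1)$ and $(2)$ refer to primal-optimal and reverse-optimal weights, so that $w_k^{(i)}\le1$. Consider the following linear program in nonnegative variables:

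$$\begin{aligned}
\text{minimize}\quad&\sum_{i,k}w_k^{(i)}x_k^{(i)}+\sqrt K\sum_a\delta_a\\
\text{subject to}\quad&\mathbf x^{(1)}+\mathbf x^{(2)}\ge\mathbf 1+\mathbf A^{(1)}\mathbf x^{(1)}+\mathbf A^{(2)}\mathbf x^{(2)},\\
&\sum_i\sum_{k:\,a(k)=a}w_k^{(i)}x_k^{(i)}\le1+\delta_a\quad\text{for every odd node }a.
\end{aligned}$$

The primal-optimal design has cost at most $K$, so an optimal solution has $\delta_a\le\sqrt K$. Linear programming duality provides $\mathbf y\ge\mathbf 0$ and $\lambda_a\in[0,\sqrt K]$ such that

$$y_k\le(1+\lambda_{a(k)})w_k^{(i)}+\sum_lA^{(i)}_{lk}y_l,\quad\text{with equality if }x_k^{(i)}>0.\tag{12}$$

The numbers $1+\lambda_a$ play the role of the artificial noise levels in [6], here confined to a bounded interval.

The reverse-optimal powers satisfy $\mathbf q^{(2)}\ge\mathbf w^{(2)}+(\mathbf A^{(2)})^{\mathsf T}\mathbf q^{(2)}$ with $\mathbf w^{(2)}>\mathbf 0$. Hence $\mathbf I-(\mathbf A^{(2)})^{\mathsf T}$ has a nonnegative inverse, and (12) with $i=2$ gives $\mathbf y\le(1+\sqrt K)\mathbf q^{(2)}$.

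Set $\mathbf x=\mathbf x^{(1)}+\mathbf x^{(2)}$ and $\mathbf f_k=\sum_i(x_k^{(i)}/x_k)\mathbf f_k^{(i)}$. By convexity, the resulting $w_k$ and $A_{lk}$ are at most the same averages of $w_k^{(i)}$ and $A_{lk}^{(i)}$. Thus $w_k\le1$ and $\mathbf x\ge\mathbf 1+\mathbf A\mathbf x$. Averaging the equalities in (12) gives $\mathbf y\ge\mathbf w+\mathbf A^{\mathsf T}\mathbf y$. These weights therefore meet $\Gamma$ in both slots with node powers at most $1+\sqrt K$. Lemma 1 yields $\Pi\le1+K^{1/4}$.

*Tightness.* We use layered chains with $\mathbf r_l=\mathbf e_1$ on pairs and $\mathbf r_l=\mathbf e_3$ on even links. A *switch* is a pair with direct channel $\mathbf E_{11}+\mathbf E_{12}$.

For 1), take $K=2m+2$. A first plain pair reaches $m$ plain pairs through $\mathbf E_{11}$. After them, $m$ switches each reach a last plain pair through $m^{1/4}\mathbf E_{12}$. Using $\mathbf e_1$ on all pairs gives $\gamma^\star\ge2/5$.

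At a fixed point, the first pair needs reverse power at least $m\hat\gamma^2$, so $\hat\gamma\le m^{-1/2}$. The last pair has filter $\mathbf e_1$ and reverse power $\hat\gamma$. The MMSE filter of each switch is therefore proportional to $(1,\zeta,0)$, where $\zeta=1/(1+\sqrt m\,\hat\gamma)\ge1/2$. Thus $|t_2|\ge|t_1+t_2|/3$, and each switch causes primal interference at least $\sqrt m\,\gamma/9$ at the last pair. That pair needs power at least $m^{3/2}\gamma^2/9$, so $\gamma\le3m^{-3/4}$.

For 2), take $K=m^2+m+1$. Each of $m$ switches reaches its own $m$ plain pairs through $\mathbf E_{11}$, and a common last plain pair through $\mathbf E_{12}$. Letting the switches use $\mathbf e_1$ in the primal slot and $\mathbf e_2$ in the reverse slot gives $\gamma_{\rm sep}\ge2/5$.

Suppose that shared weights meet $\theta$. If some switch has $|t_1|\ge|t_1+t_2|/2$, it needs reverse power at least $m\theta^2/4$. Otherwise every switch has $|t_2|\ge|t_1+t_2|/2$, and the last pair needs primal power at least $m\theta^2/4$. Hence $\theta\le2/\sqrt m$ and $\Pi\ge\sqrt m/5$. ■

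## VII. Conclusion

We determined how much can be lost by relying on reciprocity in single-stream two-way chains with per-node power limits. For $K\ge3$ and $M\ge2$, the best shared weights lose a factor of $1+\sqrt{K-1}$ in the worst case, so no algorithm that shares weights can guarantee more. Alternating MMSE filtering with separately balanced slots has no comparable guarantee: with eight nodes and three antennas, all of its fixed points can be arbitrarily far from the best shared design. Whether this can happen with six nodes, and how large the losses are under typical fading, remain open.
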